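# Density estimation by probing depth: asymptotic normality from bounded differences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fraiman, Liu and Meloche estimated a density $f=g\circ D$ by smoothing along the contours of a data depth $D$. They showed that estimating $D$ does not change the limit law, for bandwidths $h$ of order $n^{-1/5}$ and under smoothness conditions on moments of the depth error. We prove this conclusion for a one-bandwidth version of their estimator and its local polynomial extensions, with a bounded-difference condition in place of those moment conditions. The density need only be positive and Lipschitz as a function of $D$ at the contour of interest. For Tukey's depth and simplicial depth, in any fixed dimension, the result holds when $h\to0$ and $nh^2\to\infty$, provided the volume of the depth regions has a finite nonzero derivative at that level. At a regular level, for a continuous density that is $O(\|t\|^{-p-1})$ on $\mathbb R^p$, it extends to $nh/\log n\to\infty$, so the depth error may far exceed the bandwidth. The main tool is a central limit theorem for sums over a data-dependent neighbourhood.

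*Key words:* Multivariate density estimation, data depth, bounded differences, asymptotic normality.

*AMS subject classification:* 62G07, 62G20, 60F05.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent, with law $P$ and density $f$ on $\mathbb R^p$. If $f=g\circ D$ for a depth $D$, every observation whose depth is close to $D(x)$ is informative about $f(x)$. Fraiman, Liu and Meloche (1997), hereafter FLM, turned this into the estimator
$$
\frac{n^{-1}\sum_i K_h(\hat D_n(x)-\hat D_n(X_i))}{\int K_{h_f}(\hat D_n(x)-\hat D_n(t))\,dt},\tag{1}
$$
where $\hat D_n$ is the sample depth and $K_h=K(\cdot/h)/h$. Their main result, Theorem 2, says that (1) has the same normal limit as the oracle estimator, which uses $D$ itself.

That theorem requires $h\asymp n^{-1/5}$, $h_f/h\to0$, two derivatives of $f$ and $g$, and smooth global polar coordinates for $D$. It also requires certain rescaled moments of $\hat D_n-D$, some of them conditional on two observations, to have two uniformly bounded derivatives. FLM do not verify this last condition for the four depths they propose, which are as follows.

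- *Mahalanobis depth:* $D(t)=\{1+(t-\mu)^T\Sigma^{-1}(t-\mu)\}^{-1}$, estimated with the sample mean and covariance.
- *Tukey's depth* (Tukey, 1975): the least probability of a closed halfspace containing $t$, estimated with the empirical measure $P_n$.
- *Simplicial depth* (Liu, 1990): the probability that the closed simplex spanned by $p+1$ observations contains $t$, estimated by the corresponding $U$-statistic.
- *APL depth:* $D=\kappa*f$, estimated by $n^{-1}\sum_i\kappa(t-X_i)$. We take a fixed continuous integrable $\kappa$ whose Fourier transform satisfies $\int(1+\|\xi\|)|\hat\kappa(\xi)|\,d\xi<\infty$, for instance a Gaussian.

The sample versions of Tukey's depth and simplicial depth are step functions. However, replacing one observation changes them by only $O(1/n)$, and we base the theory on this property.

Fix $x$, and write
$$
r=D(x),\qquad Z(t)=\frac{\hat D_n(t)-\hat D_n(x)}h,\qquad Z_0(t)=\frac{D(t)-r}h .
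$$
For a fixed integer $q\ge0$, let $\psi(u)=(1,u,\dots,u^q)^T$, $e_0=(1,0,\dots,0)^T$ and $M(Z)=\int(\psi\psi^TK)(Z(t))\,dt$. We study
$$
\hat f_q(x;\hat D_n,h)=e_0^TM(Z)^{-1}\,\frac1n\sum_{i=1}^n(\psi K)(Z(X_i)),\tag{2}
$$
set to zero if $M(Z)$ is not finite and invertible. The oracle $\hat f_q(x;D,h)$ uses $Z_0$ in place of $Z$. For $q=0$, (2) is (1) with $h_f=h$. This change matters: Example 3 shows that with $h_f/h\to0$ the conclusion of FLM can fail for Tukey's depth. For $q\ge1$, (2) is a local polynomial fit on the depth scale, of the kind used for boundary correction by Jones (1993).

Much of the related work concerns contours of a prescribed form: ellipsoids in Stute and Werner (1991) and Liebscher (2005), and homothetic convex sets in Xu and Samworth (2021). Cholaquidis, Fraiman, Ghattas and Kalemkerian (2018) divide the empirical mass of an estimated neighbourhood by its volume, as we do. They split the sample, and in their central limit theorem the first part tends to infinity before the second. In regression, Mammen, Rothe and Schienle (2012) treat a general estimated index. They assume an entropy bound and an index error of smaller order than the bandwidth.

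Stability is a known substitute for entropy bounds and sample splitting; see Bayle, Bayle, Janson and Mackey (2020) and Chen, Syrgkanis and Austern (2022). Those arguments replace the estimated weight function by a deterministic one. If one observation moves $\hat D_n$ by at most $b$, bounding the loss stability of Bayle et al. in terms of $b$ leads to the condition $nb^2/h^2\to0$. Theorem 1 needs only $Nb^2/h^2\to0$, where $N$ is the order of the number of observations *in the neighbourhood*. For $b\asymp1/n$ and $N=nh$, this replaces $nh^2\to\infty$ by $nh\to\infty$, the classical condition of Parzen (1962). The neighbourhood need not be close to any deterministic set.

Sums of this kind are discrete Skorohod integrals. For their Poisson analogues, Last, Molchanov and Schulte (2022) give normal approximations involving differences up to the third order. We use first differences only, but obtain no rate of approximation. Our proof adapts the idea of an anticipating change of variables, due in the Gaussian setting to Ramer (1974).

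## 2 Main Results

Write $\hat D_n(t;y)$ for the depth computed from the sample $y=(y_1,\dots,y_n)$, assumed jointly measurable. Let $d$ denote Hamming distance and $m_p$ Lebesgue measure. Put $\Delta_n=\hat D_n-D$ and $\delta_n=\|\Delta_n\|_\infty$. Outer probability is understood where a supremum is not measurable. We use the following assumptions, and give the proofs in the Appendix.

**H0:** The positive deterministic sequences $h=h_n$ and $v=v_n$ tend to zero, and $N=nv\to\infty$.

**H1:** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.

**H2:** There are measurable sets $G_n$ with $\Pr\{(X_1,\dots,X_n)\in G_n\}\to1$, and numbers $b=b_n>0$ with $Nb^2/h^2\to0$, such that
$$
\|\hat D_n(\cdot\,;y)-\hat D_n(\cdot\,;y')\|_\infty\le b\,d(y,y')\qquad(y,y'\in G_n).
$$

**H3:** There is a locally finite measure $\Lambda$ on $\mathbb R$ such that $v^{-1}\int k(Z_0(t))\,dt\to\int k\,d\Lambda$ for every compactly supported Lipschitz $k$. The matrix $M=\int\psi\psi^TK\,d\Lambda$ is invertible.

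**H4:** $f(x)>0$, and $|f(t)-f(x)|\le C|D(t)-r|$ whenever $|D(t)-r|$ is small enough.

Thus $v$ is the order of the volume of the neighbourhood. Assumption **H4** requires only the depth contour through $x$ to lie in a density contour.

Assumption **H3** concerns volumes alone. Suppose that $\rho\mapsto m_p\{D>\rho\}$ has a finite derivative $-\mathcal L_D(r)<0$ at $r$. Then **H3** holds with $v=h$ and $\Lambda=\mathcal L_D(r)m_1$. If $D$ vanishes at infinity and $m_p\circ D^{-1}$ is absolutely continuous on $(0,\infty)$, Lebesgue's differentiation theorem gives this at almost every $x$ with $D(x)>0$.

Finite one-sided derivatives, not both zero, also suffice, and $\Lambda$ then has a constant density on each half-line. This covers jumps of $\mathcal L_D$, which FLM identify as the obstacle for multimodal densities. If $r=\max D$ and $m_p\{D\ge r-u\}\sim cu^{p/2}$ as $u\downarrow0$, with $c>0$, then **H3** holds with $v=h^{p/2}$.

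The first theorem assumes no relation between $f$ and $D$, and no convergence of $\hat D_n$. For a function $k$, put
$$
S(k)=\sum_{i=1}^nk(Z(X_i))-n\int k(Z(t))\,dP(t).
$$

**Theorem 1** *Assume **H0** and **H2**. Let $k$ be a Lipschitz function that vanishes outside $[-1,1]$, and let $V=n\int k(Z)^2dP$. If*
$$
P\{t:|Z(t)|\le4\}=O_P(v)\tag{3}
$$
*and $N/V=O_P(1)$, then*
$$
\frac{S(k)}{\sqrt V}\xrightarrow{\mathcal L}\mathcal N(0,1),\qquad \frac1V\sum_{i=1}^nk(Z(X_i))^2\xrightarrow{\mathcal P}1 .
$$
*In this theorem $p$, $P$ and $x$ may depend on $n$.*

From now on $p$, $P$ and $x$ are fixed. Call the level $r$ *regular* if, for some $c>0$, the set $\mathcal C=\{|D-r|\le c\}$ is compact and $D$ is $C^1$ with nonvanishing gradient on a neighbourhood of $\mathcal C$. At a regular level **H3** holds with $v=h$ and $\Lambda=\mathcal L_D(r)m_1$. Let $K_*=e_0^TM^{-1}\psi K$.

**Theorem 2** *Assume **H0**–**H4** and $\sqrt N\delta_n\xrightarrow{\mathcal P}0$. Assume also one of the following.*

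*(a) $\delta_n=o_P(h)$.*

*(b) The level $r$ is regular, $v=h$, and for every sequence $\rho_n\to0$,*
$$
\sup_{t,t'\in\mathcal C,\ \|t-t'\|\le\rho_n}\frac{|\Delta_n(t)-\Delta_n(t')|}{\|t-t'\|+h}\xrightarrow{\mathcal P}0 .\tag{4}
$$
*Then*
$$
\sqrt N\{\hat f_q(x;\hat D_n,h)-\mathrm E\hat f_q(x;D,h)\}\xrightarrow{\mathcal L}\mathcal N\Big(0,\ f(x)\int K_*^2\,d\Lambda\Big),\tag{5}
$$
*and the oracle has the same limit. Under (a), moreover,*
$$
\sqrt N\{\hat f_q(x;\hat D_n,h)-\hat f_q(x;D,h)\}\xrightarrow{\mathcal P}0 .\tag{6}
$$
*If $f=g\circ D$ where $D$ is near $r$, and $g^{(q+1)}(r)$ exists, then*
$$
\mathrm E\hat f_q(x;D,h)=f(x)+h^{q+1}\Big\{\frac{g^{(q+1)}(r)}{(q+1)!}\int u^{q+1}K_*(u)\,d\Lambda(u)+o(1)\Big\}.\tag{7}
$$

The next theorem verifies the conditions on $\hat D_n$ for all four depths.

**Theorem 3** *Let $D$ be one of the depths of Section 1, and assume **H0**, **H1** and **H4**. For Mahalanobis depth, assume also that $\mathrm E\|X_1\|^\ell<\infty$ and $n^{4/\ell}v=O(nh^2)$ for some $\ell\ge4$.*

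*(i) If **H3** holds and $nh^2\to\infty$, then (5) and (6) hold.*

*(ii) Let $r$ be regular and $v=h$. Then (5) holds for Mahalanobis depth and APL depth. It holds for Tukey's depth and simplicial depth if, in addition, $nh/\log n\to\infty$ and $f$ is continuous with $f(t)\le C(1+\|t\|)^{-p-1}$.*

For comparison with FLM, take $q=1$ and $nh^5\to\beta^2$ with $\beta>0$. Suppose that $f=g\circ D$, $f(x)>0$, and that $g''(r)$ and $\mathcal L_D(r)>0$ exist. For Tukey's, simplicial and APL depth, with no further condition beyond **H1**,
$$
\sqrt{nh}\{\hat f_1(x;\hat D_n,h)-f(x)\}\xrightarrow{\mathcal L}\mathcal N\Big(\frac\beta2\,g''(r)\int u^2K(u)\,du,\ \frac{f(x)}{\mathcal L_D(r)}\int K^2(u)\,du\Big).
$$
For Mahalanobis depth five moments suffice. The variance is that of FLM. Their bias contains $(g\mathcal L_D)''/\mathcal L_D$, whereas this one involves no derivative of $\mathcal L_D$. If $g^{(q+1)}(r)$ exists, degree $q$ and $h\asymp n^{-1/(2q+3)}$ give the univariate rate $n^{-(q+1)/(2q+3)}$.

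## 3 Examples

The first two examples show that neither $Nb^2/h^2\to0$ nor $\sqrt N\delta_n\to0$ can be weakened to boundedness in Theorem 2. In both, $D(t)=(1-\|t\|^p)_+$, $r=1/2$, $q=0$ and $v=h$. We put $\varepsilon=c/\sqrt N$ for a constant $c>0$. Here $\mathcal L_D$ is constant on $(0,1)$.

**Example 1** Let $f$ be uniform on the unit ball. Put $\hat D_n(t)=r+(1-\varepsilon)(D(t)-r)$ if $t$ is a sample point with $|D(t)-r|\le2h$, and $\hat D_n(t)=D(t)$ otherwise. We may take $b=2\varepsilon h$, so that $Nb^2/h^2=4c^2$. Since $\delta_n\le b$, all other hypotheses of Theorem 2(a) hold. For large $n$,
$$
\hat f_0(x;\hat D_n,h)=(1-\varepsilon)^{-1}\hat f_0\big(x;D,h/(1-\varepsilon)\big).
$$
The oracle is unbiased, so the limit in (5) has mean $cf(x)$. The normal limit in Theorem 1 is shifted likewise.

**Example 2** Let $f=AD$, where $A$ is the normalizing constant, and let $nh^3\to\infty$. Put $\hat D_n=D$, except that $\hat D_n(x)=r+\varepsilon$. Then **H2** and (a) hold, and $\sqrt N\delta_n=c$. The estimator has bias $A\varepsilon$ and variance $O(1/N)$, while the oracle is unbiased. Hence (5) fails.

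**Example 3** Let $p=1$, let $f$ be standard normal, let $D$ be Tukey's depth, and let $x\ne0$. Take $h=n^{-1/5}$ and $h_f=n^{-1/4}$. These satisfy the bandwidth conditions of FLM and their rate condition $\sqrt{nh}\,\delta_n^3=o_P(h_f^4)$.

With probability tending to one, the depths of the observations run twice through the multiples of $1/n$ near $\hat D_n(x)$. The numerator of (1), at either bandwidth $h'\in\{h,h_f\}$, is then a Riemann sum equal to $2+O(1/(nh'))$. So (1) equals $\hat f_0(x;\hat D_n,h_f)\{1+O(1/(nh_f))\}$. By Theorem 3(i) its fluctuations have exact order $n^{-3/8}$, whereas those of its oracle have order $n^{-2/5}$. The smoothness hypotheses of FLM therefore cannot simply be deleted while keeping their two bandwidths.

## 4 Conclusion

When one bandwidth is used in both the numerator and the denominator, irregularities of the sample depth affect the count and the volume alike. What remains is a centred sum over a random neighbourhood, and bounded differences suffice to make it asymptotically normal.

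The results are pointwise and concern deterministic bandwidths. Assumption **H2** is of a different kind from the moment conditions of FLM, and we do not claim that it follows from them. We do not know whether the logarithm in Theorem 3(ii) is needed.

## Appendix: Proofs of Theorems 1, 2 and 3

Let $\sigma$ be uniform on $\{-1,1\}^n$. Call a map $a:\{-1,1\}^n\to\mathbb R^n$ *$(m,\eta,R)$-local* if each $a_i$ is $\eta$-Lipschitz for $d$ and, for every $\sigma$, the set
$$
I(\sigma)=\{i:\ a_i(\sigma')\ne0\text{ for some }\sigma'\text{ with }d(\sigma,\sigma')\le R\}
$$
has at most $m$ elements. The first lemma is a form of the discrete Skorohod isometry (see Privault, 2008).

**Lemma A** For $u:\{-1,1\}^n\to\mathbb R^n$, let $w_i(\sigma)=\max_{d(\sigma,\sigma')\le2}|u_i(\sigma')-u_i(\sigma)|$. Then
$$
\mathrm E\Big(\sum_i\sigma_iu_i\Big)^2\le2\,\mathrm E\|u\|^2+3\,\mathrm E\Big(\sum_iw_i\Big)^2 .
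$$
If $u$ is $(m,\eta,R)$-local with $R\ge2$, the last term is at most $12m^2\eta^2$.

**Proof:** Let $\bar u_i$ be the average of $u_i$ over $\sigma_i$. Then $|u_i-\bar u_i|\le w_i/2$ and $\mathrm E\bar u_i^2\le\mathrm Eu_i^2$. For $i\ne j$ write $\bar u_i=\alpha_{ij}+\sigma_j\beta_{ij}$, where $\alpha_{ij}$ and $\beta_{ij}$ depend on neither $\sigma_i$ nor $\sigma_j$. Then $|\beta_{ij}|\le w_i$, and
$$
\mathrm E\,\sigma_i\sigma_j\bar u_i\bar u_j=\mathrm E\,\beta_{ij}\beta_{ji}\le\mathrm E\,w_iw_j .
$$
Hence $\mathrm E(\sum\sigma_i\bar u_i)^2\le\mathrm E\|u\|^2+\mathrm E(\sum w_i)^2$, and the inequality follows. For a local map, $w_i\le2\eta\mathbf 1\{i\in I(\sigma)\}$. □

**Lemma B** For each $n$ let $a$ be $(m,\eta,R)$-local, with $\|a\|\le1$ and $\max_i|a_i|\le\alpha$ everywhere. Suppose that
$$
m\ge1,\qquad\alpha\to0,\qquad m\eta\to0,\qquad R/\sqrt m\to\infty,\qquad\|a(\sigma)\|\xrightarrow{\mathcal P}1 .
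$$
Then $W(\sigma)=\sum_i\sigma_ia_i(\sigma)\xrightarrow{\mathcal L}\mathcal N(0,1)$. The map $a$ may be random, provided it is independent of $\sigma$ and $m,\eta,R,\alpha$ are deterministic.

**Proof:** By Lemma A, $W(\sigma)$ is tight. Let $\xi_1,\dots,\xi_n$ be independent standard exponentials, independent of everything else, and put $U_i=\sigma_i\xi_i$. The vector $U$ has density $\pi(u)=2^{-n}e^{-\|u\|_1}$. Fix $\theta\ne0$ and define
$$
\Phi(U)=U+\theta a(\operatorname{sgn}U),\qquad\tau=\operatorname{sgn}\Phi(U),\qquad t_i=(-\theta\sigma_ia_i(\sigma))_+ .
$$
Almost surely the set of changed signs is $F=\{i:\xi_i<t_i\}$. Since $\sum t_i\le|\theta|\sqrt m$, we have $\mathrm E|F|^2=O(m)$. In particular $\Pr\{|F|>R/4\}\to0$.

*Step 1: the density ratio.* Lemma A, applied to $u_i=a_i|a_i|$, gives $\sum\sigma_ia_i|a_i|=o_P(1)$. Therefore
$$
\sum t_i^2=\tfrac12\theta^2\|a\|^2-\tfrac12\theta|\theta|\sum\sigma_ia_i|a_i|\xrightarrow{\mathcal P}\theta^2/2,\qquad \sum t_i^3\le|\theta|^3\alpha\to0 .
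$$
Given $(\sigma,a)$, each of $2(t_i-\xi_i)_+$ and $t_i\mathbf 1\{\xi_i<t_i\}$ has mean $t_i^2+O(t_i^3)$ and variance $O(t_i^3)$. By conditional independence,
$$
2\sum_i(t_i-\xi_i)_+\xrightarrow{\mathcal P}\theta^2/2,\qquad\sum_{i\in F}t_i\xrightarrow{\mathcal P}\theta^2/2 .\tag{8}
$$
Since $\|\Phi(U)\|_1-\|U\|_1=\theta W(\sigma)+2\sum(t_i-\xi_i)_+$, it follows that
$$
\pi(\Phi(U))/\pi(U)=\exp\{-\theta W(\sigma)-\theta^2/2+o_P(1)\}.\tag{9}
$$

*Step 2: the shift of $W$.* Write
$$
W(\tau)-W(\sigma)=\sum(\tau_i-\sigma_i)a_i(\sigma)+\sum(\tau_i-\sigma_i)\{a_i(\tau)-a_i(\sigma)\}+\sum\sigma_i\{a_i(\tau)-a_i(\sigma)\}.
$$
The first sum equals $(2/\theta)\sum_{i\in F}t_i$, which tends to $\theta$ by (8). The second is bounded by $2\eta|F|^2=O_P(m\eta)$.

For the third, fix $\xi$ and $a$, and regard $\tau$ as a function of $\sigma$. Put
$$
\zeta_i(\sigma)=\min\big\{1,\ (2-4\,d(\sigma,\{a_i\ne0\})/R)_+\big\},\qquad u_i(\sigma)=\zeta_i(\sigma)\{a_i(\tau(\sigma))-a_i(\sigma)\},
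$$
where the distance to the empty set is infinite. When $|F|\le R/4$, the third sum equals $\sum\sigma_iu_i$.

Let $Q$ count the $i\in I(\sigma)$ with $|\xi_i+\theta\sigma_ia_i(\sigma)|\le2|\theta|\eta$. Given $(\sigma,a)$, it is a sum of independent indicators with total mean at most $4|\theta|m\eta$. Hence $\mathrm EQ^2=O(1)$. If $d(\sigma,\sigma')\le2$, then $d(\tau(\sigma),\tau(\sigma'))\le2+Q$, and for $R\ge4$ we have $\zeta_i(\sigma')=0$ unless $i\in I(\sigma)$. As $\zeta_i$ is $(4/R)$-Lipschitz,
$$
w_i\le\eta\,(4+Q+8|F|/R)\,\mathbf 1\{i\in I(\sigma)\},\qquad\|u\|^2\le m\eta^2|F|^2 .
$$
Applying Lemma A and averaging over $(\xi,a)$ gives $\mathrm E(\sum\sigma_iu_i)^2=O(m^2\eta^2)$. Thus
$$
W(\tau)=W(\sigma)+\theta+o_P(1).\tag{10}
$$

*Step 3: $\Phi$ is injective on most of the space.* Let $B_0$ be the set of $U$ such that $U$ and $\Phi(U)$ have no zero coordinate and differ in at most $R/2$ signs. Then $\Pr\{U\in B_0\}\to1$. Let $B$ be the set of points of $B_0$ that share their image with no other point of $B_0$. It is a Borel set, because $\Phi$ is a translation on each orthant.

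Suppose that $U\in B_0\setminus B$, with $\Phi(U')=\Phi(U)$ for some $U'\in B_0$, $U'\ne U$. Then $\sigma'=\operatorname{sgn}U'$ differs from $\sigma$ on a set $J$ with $1\le|J|\le R$, and $U'=U+\theta\{a(\sigma)-a(\sigma')\}$. The sign changes force $J\subset I(\sigma)$ and $\xi_i\le|\theta|\eta|J|$ for every $i\in J$. There are at most $(em/j)^j$ subsets of $I(\sigma)$ of size $j$. So
$$
\Pr\{U\in B_0\setminus B\}\le\sum_{j\ge1}(em/j)^j(|\theta|\eta j)^j=\sum_{j\ge1}(e|\theta|m\eta)^j\to0 .
$$

*Step 4: the limit.* On $B$ the map $\Phi$ is injective and preserves Lebesgue measure. For continuous, compactly supported $\varphi\ge0$, a change of variables (given $a$) yields
$$
\mathrm E\Big[\mathbf 1_B(U)\,\varphi(W(\tau))\,\frac{\pi(\Phi(U))}{\pi(U)}\Big]\le\mathrm E\,\varphi(W(\sigma)).
$$
Let $\mu$ be a subsequential limit law of $W(\sigma)$. By (9), (10) and Fatou's lemma,
$$
\int\varphi(w+\theta)\,e^{-\theta w-\theta^2/2}\,d\mu(w)\le\int\varphi\,d\mu .
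$$
Put $d\nu=e^{w^2/2}d\mu$ and replace $\varphi(w)$ by $\varphi(w)e^{w^2/2}$. This gives $\int\varphi(w+\theta)\,d\nu\le\int\varphi\,d\nu$ for all $\theta$ and all such $\varphi$. Using $-\theta$ and a translate of $\varphi$ gives the reverse inequality. So the locally finite measure $\nu$ is translation invariant, hence a multiple of Lebesgue measure, and $\mu$ is standard normal. □

We now transfer the problem to the cube by means of a ghost sample. Let $Y_i^+,Y_i^-$, $i\le n$, be independent with law $P$ and independent of $\sigma$. Set $X_i=Y_i^{\sigma_i}$ and $X_i'=Y_i^{-\sigma_i}$. Then $X=X(\sigma)$ and $X'$ are independent samples from $P$, and $Z$ is always computed from $X$. Put $\gamma=2b/h$, so that $\gamma^2N\to0$ under **H2**.

**Lemma 1** Assume **H0**, **H2** and (3). Let $\varphi_n(t,z)$ be measurable, $L$-Lipschitz in $z$ and zero for $|z|\ge2$, with $|\varphi_n|\le\varepsilon_n\le L$. For any $\lambda=\lambda_n\to\infty$ there is a $(\lambda N,\,8L\gamma,\,1/(3\gamma))$-local map $c$, determined by the $Y_i^\pm$ and satisfying $|c_i|\le2\varepsilon_n$, such that with probability tending to one
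$$
\sigma_ic_i(\sigma)=\varphi_n(X_i,Z(X_i))-\varphi_n(X_i',Z(X_i'))\quad\text{for all }i.\tag{11}
$$
Moreover,
$$
\sum_i\varphi_n(X_i,Z(X_i))-n\int\varphi_n(t,Z(t))\,dP(t)=O_P(\varepsilon_n\sqrt N+\gamma N).\tag{12}
$$

**Proof:** Fix the $Y_i^\pm$. On $\{\sigma:X(\sigma)\in G_n\}$ the function $\sigma\mapsto Z(Y_i^\pm;X(\sigma))$ is $\gamma$-Lipschitz. Extend it to the whole cube, with the same constant, by McShane's formula
$$
z_i^\pm(\sigma)=\min_{\sigma':\,X(\sigma')\in G_n}\{Z(Y_i^\pm;X(\sigma'))+\gamma\,d(\sigma,\sigma')\}.
$$
If there is no such $\sigma'$, take $z_i^\pm=0$. Define
$$
T(\sigma)=\#\{i:|z_i^{\sigma_i}(\sigma)|\le3\},\qquad T'_\rho(\sigma)=\#\{i:|z_i^{-\sigma_i}(\sigma)|\le\rho\}.
$$
Given $X\in G_n$, the count $T_4'$ is binomial, so (3) gives $T_4'=O_P(N)$.

To bound $T$, let $\gamma\le1/2$ and $l>0$. Suppose that $i$ is counted in $T(\sigma)$ and that $T_4'(\sigma)\le l$. After flipping $\sigma_i$, the index $i$ is counted in $T'_{7/2}$, and $T'_{7/2}\le l+1$. Flipping preserves the law of $\sigma$, so summing over $i$ gives
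$$
\mathrm E\big[T\,\mathbf 1\{T_4'\le l\}\big]\le\mathrm E\big[T'_{7/2}\,\mathbf 1\{T'_{7/2}\le l+1\}\big]\le l+1 .
$$
Taking $l$ to be a large multiple of $N$ shows that $T=O_P(N)$. Hence $\sigma$ lies in $\Gamma=\{T+T_3'\le\lambda N\}$ with probability tending to one.

Let $R=1/(3\gamma)$ and
$$
c_i(\sigma)=\big(1-d(\sigma,\Gamma)/R\big)_+\big\{\varphi_n(Y_i^+,z_i^+(\sigma))-\varphi_n(Y_i^-,z_i^-(\sigma))\big\}.
$$
Its Lipschitz constant is at most $2L\gamma+2\varepsilon_n/R\le8L\gamma$, and (11) holds when $\sigma\in\Gamma$ and $X\in G_n$. If $I(\sigma)$ is nonempty, there is a $\sigma^0\in\Gamma$ within distance $2R$ of $\sigma$. Every $i\in I(\sigma)$ then has $\min_\pm|z_i^\pm(\sigma^0)|\le2+3R\gamma=3$. So $|I(\sigma)|\le\lambda N$.

By Lemma A, the sum over $i$ of the right side of (11) is $O_P(\lambda(\varepsilon_n\sqrt N+\gamma N))$. This sum does not depend on $\lambda$, and $\lambda\to\infty$ is arbitrary, so the factor $\lambda$ can be dropped. Finally, given $X$, the sum $\sum\varphi_n(X_i',Z(X_i'))$ has mean $n\int\varphi_n(t,Z(t))\,dP$ and variance $O_P(\varepsilon_n^2N)$. This proves (12). □

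**Proof of Theorem 1:** By (12), $S(k^2)$ and $S(|k|)$ are $O_P(\sqrt N)$. Hence $\sum k(Z(X_i))^2=V\{1+o_P(1)\}$, which is the second assertion, and $\sum|k(Z(X_i))|=O_P(N)$. Conditioning on $X$ gives
$$
\sum k(Z(X_i'))^2=V\{1+o_P(1)\},\qquad\sum|k(Z(X_i))\,k(Z(X_i'))|=O_P(Nv)=o_P(V).
$$

Choose $\lambda\to\infty$ with $\lambda/N\to0$ and $\lambda^5\gamma^2N\to0$. Take $c$ from Lemma 1 with $\varphi_n(t,z)=k(z)$. The preceding estimates show that $\|c(\sigma)\|^2=2V\{1+o_P(1)\}$. Put
$$
s=(N/\lambda)^{1/2},\qquad a=c/\max(\|c\|,s),\qquad m=\lambda N,\qquad R=1/(3\gamma).
$$
Then $\|a\|\le1$, with equality at $\sigma$ with probability tending to one, and $\max|a_i|=O(1/s)\to0$. Between adjacent vertices $\|c\|$ changes by at most $8L\gamma\sqrt m$. So $a$ is $(m,\eta,R)$-local with $\eta=O(\gamma/s+\gamma\sqrt m/s^2)$. Thus $m\eta=O(\lambda^{5/2}\gamma\sqrt N)\to0$ and $R/\sqrt m\to\infty$.

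Let $S'=\sum k(Z(X_i'))-n\int k(Z)\,dP$. Lemma B gives
$$
\{S(k)-S'\}/\sqrt V\xrightarrow{\mathcal L}\mathcal N(0,2).
$$
Given $X$, the variable $S'$ is a sum of bounded i.i.d. centred terms, with total variance $V-O_P(nv^2)=V\{1+o_P(1)\}$. Since $V\to\infty$ in probability, Lyapunov's theorem gives $\mathrm E[e^{-\mathrm i\theta S'/\sqrt V}\mid X]\xrightarrow{\mathcal P}e^{-\theta^2/2}$. Both $S(k)$ and $V$ are functions of $X$, so
$$
e^{-\theta^2/2}\,\mathrm E\,e^{\mathrm i\theta S(k)/\sqrt V}\to e^{-\theta^2}.
$$
Dividing by $e^{-\theta^2/2}$ completes the proof. □

**Lemma 2** Under the hypotheses of Theorem 2, $v^{-1}\int k(Z(t))\,dt\xrightarrow{\mathcal P}\int k\,d\Lambda$ for every compactly supported Lipschitz $k$.

**Proof:** Under (a), $\|Z-Z_0\|_\infty\le2\delta_n/h=o_P(1)$. With probability tending to one, both $k(Z)$ and $k(Z_0)$ vanish outside a set $\{|Z_0|\le C\}$, which has volume $O(v)$. The claim follows from **H3**.

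Under (b), cover $\{D=r\}$ by finitely many Lipschitz $C^1$ charts $t=T_j(s,w)$, defined on product domains, with images in $\mathcal C$ and $D(T_j(s,w))=s$. A partition of unity provides continuous, compactly supported $J_j\ge0$ such that
$$
\int\phi(t)\,dt=\sum_j\iint\phi(T_j(s,w))\,J_j(s,w)\,ds\,dw
$$
for every bounded measurable $\phi$ vanishing outside $\{|D-r|\le c'\}$, for some $c'>0$. In particular $\mathcal L_D(r)=\sum_j\int J_j(r,w)\,dw$.

Choose $\rho_n\to0$ with $(h+\delta_n)/\rho_n\xrightarrow{\mathcal P}0$. For fixed $j$ and $w$ put
$$
\zeta(s)=hZ(T_j(s,w))=s-r+\Delta_n(T_j(s,w))-\Delta_n(x),\qquad|s-r|\le\rho_n .
$$
With probability tending to one, only these values of $s$ contribute to $\int k(Z)\,dt$. By (4), there are $\eta_n\to0$ such that, with probability tending to one and simultaneously for all $j,w,s,s'$,
$$
|\zeta(s)-\zeta(s')-(s-s')|\le\eta_n(|s-s'|+h).
$$
Let $s_0=\sup\{s:\zeta(s)<0\}$, so that $|s_0-r|\le2\delta_n$. Every neighbourhood of $s_0$ contains a point with $\zeta<0$ and a point with $\zeta\ge0$. Hence $|\zeta(s_0)|\le\eta_nh$, and
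$$
|\zeta(s_0+hu)/h-u|\le\eta_n(|u|+2).
$$
Substituting $s=s_0+hu$ shows that $h^{-1}\int k(\zeta(s)/h)J_j(s,w)\,ds$ converges in probability to $J_j(r,w)\int k(u)\,du$, uniformly in $w$. Integrate over $w$ and sum over $j$. □

**Proof of Theorem 2:** On $\{|Z|\le4\}$ we have $|D-r|\le4h+2\delta_n$. By **H4**, $f-f(x)=O_P(h+\delta_n)$ uniformly on that set. Lemma 2 therefore gives (3), and also
$$
\frac nN\int K_*(Z)^2\,dP\xrightarrow{\mathcal P}f(x)\int K_*^2\,d\Lambda .
$$
This limit is positive, because $\int K_*\,d\Lambda=1$. The matrices $M_n=M(Z)/v$ and $M_n^0=M(Z_0)/v$ both converge to $M$, the first in probability.

Let $B(Z)=v^{-1}\int(\psi K)(Z(t))\{f(t)-f(x)\}\,dt$. Since $M(Z)e_0=\int(\psi K)(Z)\,dt$,
$$
\hat f_q(x;\hat D_n,h)-f(x)=e_0^TM_n^{-1}B(Z)+e_0^TM_n^{-1}S(\psi K)/N,
$$
while $\mathrm E\hat f_q(x;D,h)-f(x)=e_0^T(M_n^0)^{-1}B(Z_0)$. We claim that
$$
M_n^{-1}B(Z)-(M_n^0)^{-1}B(Z_0)=O_P(\delta_n).\tag{13}
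$$
We have $B(Z)=O_P(h+\delta_n)$ and $B(Z_0)=O(h)$, which settles the case $\delta_n\ge h$. If $\delta_n<h$, all the integrands vanish outside $\{|Z_0|\le3\}$. This set has volume $O(v)$, and $f-f(x)=O(h)$ on it. The Lipschitz property then gives $\|M_n-M_n^0\|\le C\delta_n/h$ and $\|B(Z)-B(Z_0)\|\le C\delta_n$, and (13) follows.

By (12), $S(\psi K)=O_P(\sqrt N)$. Together with (13), this gives
$$
\sqrt N\{\hat f_q(x;\hat D_n,h)-\mathrm E\hat f_q(x;D,h)\}=S(K_*)/\sqrt N+o_P(1).\tag{14}
$$
Theorem 1 now yields (5). The oracle is the special case $\hat D_n=D$.

Under (a), let $L\ge1$ be a Lipschitz constant of $K_*$. Choose $\varepsilon_n\to0$ such that $\|Z-Z_0\|_\infty\le\varepsilon_n/L$ with probability tending to one. Let $\varphi_n(t,z)$ be $K_*(z)-K_*(Z_0(t))$, truncated at $\pm\min\{\varepsilon_n,(2-|z|)_+\}$. On that event, once $\varepsilon_n\le1/2$, the truncation is inactive at $z=Z(t)$, because both kernel terms vanish when $|Z(t)|>3/2$. By (12), $S(K_*)$ differs from its oracle version by $O_P(\varepsilon_n\sqrt N+\gamma N)=o_P(\sqrt N)$. With (14), this proves (6).

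For (7), expand $g(r+hZ_0)$ to order $q+1$ in $B(Z_0)$. The powers $1,\dots,q$ contribute nothing, by the definition of $M(Z_0)$. Assumption **H3** gives the limit of the next term and shows that the remainder is $o(h^{q+1})$. □

**Proof of Theorem 3:** *Stability and accuracy.* For Tukey's, simplicial and APL depth, the inequality in **H2** holds for all samples, with $b=1/n$, $(p+1)/n$ and $2\|\kappa\|_\infty/n$ respectively. So $Nb^2/h^2=O(v/(nh^2))$, which tends to zero in both (i) and (ii).

In all three cases $\delta_n=O_P(n^{-1/2})$. For Tukey's depth this holds because halfspaces form a Vapnik–Chervonenkis class. For simplicial depth, $\sqrt n\Delta_n$ converges weakly in the supremum norm (Dümbgen, 1992; Arcones and Giné, 1993). For APL depth, the empirical characteristic function has mean absolute error at most $n^{-1/2}$ at each point, so Fourier inversion gives $\|\Delta_n\|_\infty+\|\nabla\Delta_n\|_\infty=O_P(n^{-1/2})$.

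Mahalanobis depth is Lipschitz in $(\mu,\Sigma)$, uniformly in $t$, on a small ball around the true value. So again $\delta_n=O_P(n^{-1/2})$. The moment condition provides $1\le A_n=o(n^{1/\ell})$ with $\Pr\{\max\|X_i\|\le A_n\}\to1$. Let $G_n$ consist of the samples that obey this bound and whose mean and covariance lie in the ball. We may take $b=CA_n^2/n$, and then $Nb^2/h^2=o(n^{4/\ell}v/(nh^2))\to0$.

Thus **H2** holds and $\sqrt N\delta_n=O_P(\sqrt v)$ for all four depths. If $nh^2\to\infty$, condition (a) holds, and (i) is proved.

For (ii) it remains to check (4). For Mahalanobis and APL depth, $\nabla\Delta_n\to0$ in probability uniformly on bounded sets, which is enough.

*Tukey's depth.* For a unit vector $u$, let $H(t,u)=\{y:u^Ty\ge u^Tt\}$ and $F(t,u)=P(H(t,u))$, so that $D(t)=\min_uF(t,u)$. By dominated convergence, the density $f_u(s)$ of $u^TX_1$ is bounded and jointly continuous in $(u,s)$. The same is then true of $\nabla_tF(t,u)=-f_u(u^Tt)u$.

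If $u$ is a minimizer at $t\in\mathcal C$, then $F(\cdot,u)-D$ has a minimum at $t$, so $\nabla_tF(t,u)=\nabla D(t)$. Let $\hat u_t$ minimize $P_n(H(t,u))$. Then $F(t,\hat u_t)-D(t)=o_P(1)$ uniformly in $t$. By compactness, $\nabla_tF(t,u)|_{u=\hat u_t}-\nabla D(t)=o_P(1)$ uniformly on $\mathcal C$.

Uniformly over a Vapnik–Chervonenkis class of sets $A$,
$$
|P_n(A)-P(A)|=O_P\big(\sqrt{P(A)\log n/n}+\log n/n\big);
$$
see Boucheron, Bousquet and Lugosi (2005, Theorem 5.1). The slab between $H(t,u)$ and $H(t',u)$ has probability $O(\|t-t'\|)$. As $\log n/n=o(h)$, the bound for this slab is $o_P(\|t-t'\|+h)$. Hence, uniformly over the pairs in (4),
$$
\begin{aligned}
\hat D_n(t')-\hat D_n(t)&\le P_n(H(t',\hat u_t))-P_n(H(t,\hat u_t))\\
&=\nabla D(t)^T(t'-t)+o_P(\|t-t'\|+h)\\
&=D(t')-D(t)+o_P(\|t-t'\|+h).
\end{aligned}
$$
Interchanging $t$ and $t'$ gives (4).

*Simplicial depth.* We first show that the boundary of the random simplex meets a given ball of radius $\rho$ with probability at most $C\rho$. For $p=1$ this holds because $f$ is bounded. For $p\ge2$ we use the affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, Section 7.2). It states that the hyperplane $H$ through $X_1,\dots,X_p$ has a density, relative to the invariant measure on hyperplanes, proportional to
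$$
\int_{H^p}\operatorname{vol}_{p-1}(\operatorname{conv}\{y_1,\dots,y_p\})\prod_if(y_i)\,dy_1\cdots dy_p .
$$
The volume is at most $C\prod(1+\|y_i\|)$, and $\int_H(1+\|y\|)^{-p}dy$ is bounded in $H$. So this density is bounded. The hyperplanes meeting the ball have invariant measure proportional to $\rho$, and summing over the $p+1$ facets proves the bound.

Consequently $\hat D_n(t)-\hat D_n(t')$ is a $U$-statistic whose kernel lies in $[-1,1]$ and has variance at most $C\|t-t'\|$. For a $U$-statistic $U_n$ of order $p+1$, with kernel in $[-1,1]$ of variance $s^2$, Bernstein's inequality (Hoeffding, 1963, Section 5) gives
$$
\Pr\{|U_n-\mathrm EU_n|\ge\varepsilon\}\le2\exp\Big\{-\frac{\lfloor n/(p+1)\rfloor\,\varepsilon^2}{2s^2+2\varepsilon}\Big\}.
$$
Fix $\eta\in(0,1)$ and a $(1/n)$-net of $\mathcal C$ with $O(n^p)$ points. For each pair of net points, $|\Delta_n(t)-\Delta_n(t')|\le\eta(\|t-t'\|+h)$ except with probability at most $2e^{-c\eta^2nh}$.

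On the ball of radius $1/n$ about a net point, the oscillation of $\hat D_n$ is at most the proportion of sample simplices whose boundary meets the ball. The mean of this proportion is $O(1/n)=o(h)$, and it bounds the oscillation of $D$. The proportion itself is at most $\eta h$, except with probability at most $2e^{-c\eta nh}$. Since $nh/\log n\to\infty$, a union bound over the net gives (4). □
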